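\documentclass[11pt]{article}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Lor}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\barW}{\overline{W}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\supp}{\operatorname{supp}}
\def\transp{^{\rm T}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Maximum support and the Douglas-Rachford algorithm:\\ semidefinite counterexamples and a classification of symmetric cones}
\author{Claude}
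\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which solutions the Douglas-Rachford algorithm selects for the feasibility problems $x\in L\cap K$ and $u\in L^\perp\cap K$, where $L$ is a linear subspace, $K$ is a symmetric cone, and the starting point is interior to $K$. Pe\~na, Vera, and Zuluaga showed that the algorithm finds nonzero solutions whenever they exist, and that it identifies the maximum supports when $K=\R^n_+$. We show that for the semidefinite cone their first guarantee is sharp. For every $n\ge3$ there is a strictly complementary instance, with a solution $x$ of rank $n-1$, on which every starting point near the identity yields an $x$ of rank one. For every $n\ge4$ and $\kappa\ge1$ there is such an instance on which every starting point of condition number at most $\kappa$ yields rank two. Facial reduction based on the latter runs takes at least $\lfloor n/2\rfloor$ steps, although one step suffices. Finally, we determine the symmetric cones for which the selected solutions lie in the relative interiors of the solution sets for every subspace and every interior starting point. They are exactly the orthants, the second-order cones, and the products of one second-order cone with one half-line.
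\end{abstract}

{\small\noindent{\bf Keywords:} Douglas-Rachford algorithm; maximum support; strict complementarity; facial reduction; symmetric cones}

\section{Introduction.}
This article concerns the limit of the {\em Douglas-Rachford} algorithm for the pair of problems
\begin{equation}\label{eq.pair}
\text{find } x\in L\cap K \qquad\text{and}\qquad \text{find } u\in L^\perp\cap K,
\end{equation}
where $L$ is a linear subspace and $K$ is a self-dual closed convex cone. The iterates converge to a sum $\bar x+\bar u$ of solutions to the two problems. Since zero solves both, the value of the algorithm depends on which solutions it selects.

Pe\~na, Vera, and Zuluaga~\cite{PVZ} give two guarantees for starting points in the interior of $K$. For any such cone, $\bar x\ne0$ whenever $L\cap K\ne\{0\}$, and likewise for $\bar u$~\cite[Prop.~5]{PVZ}. For $K=\R^n_+$ much more is true: after finitely many steps the iterates reveal the {\em maximum supports} of both solution sets, for every subspace $L$~\cite[Thm.~5]{PVZ}. The latter result builds on the finite convergence arguments of Spingarn~\cite{Spingarn} and Bauschke et al.~\cite{BDNP}, and partially answers a question of Dadush, V\'egh, and Zambelli~\cite{DVZ}. For the semidefinite cone $\Sym^n_+$ the counterpart of maximum support is maximum rank. Solutions of maximum rank are the most useful ones in facial reduction~\cite{BW,DW}, and they are the ones selected by the central path of a strictly feasible semidefinite program~\cite{GS}. It is thus natural to ask how much of the second guarantee survives beyond the orthant.

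Our first result (Theorem~\ref{thm.one}) shows that the rank of $\bar x$ can be as small as the first guarantee allows. For each $n\ge3$ we construct $L\subseteq\Sym^n$ such that the two problems in~\eqref{eq.pair} have solutions of ranks $n-1$ and $1$, so that strict complementarity holds, and yet $\bar x$ has rank one for all starting points near the identity.

Our second result (Theorem~\ref{thm.two}) shows that no starting point chosen independently of $L$ removes the difficulty. For each $n\ge4$ and $\kappa\ge1$ there is an instance with the same maximum ranks on which $\bar x$ has rank two for {\em all} positive definite starting points of condition number at most $\kappa$. The construction can be nested. As a consequence, facial reduction driven by the algorithm from such starting points can take at least $\lfloor n/2\rfloor$ steps on a problem for which a single step is enough.

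Our third result (Theorem~\ref{thm.class}) locates the boundary of the maximum support phenomenon among symmetric cones. The points $\bar x,\bar u$ lie in the relative interiors of the solution sets for all subspaces and all interior starting points if and only if $K$ is an orthant, a second-order cone $\Lor^d$, or $\Lor^d\times\R_+$. In particular, the property holds for $\Lor^3\times\R_+$ and fails for $\Lor^3\times\R^2_+$.

The counterexamples turn the error bound condition of~\cite{PVZ} into a tool for lower bounds. We first exhibit subspaces that have no strictly complementary solution but still satisfy an error bound on a large region (Lemma~\ref{lem.error}). We then tilt the subspace slightly, which creates solutions of high rank on one side of a hyperplane. The error bound forces the iterates to remain on the other side (Lemma~\ref{lem.trap}). The first step has no analogue for the orthant, because of the Goldman-Tucker Theorem.

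Several other works bear on the selection question. O'Donoghue et al.~\cite[Sec.~3.4]{SCS} prove a nonzero-limit guarantee for splitting applied to the homogeneous self-dual embedding. The local analyses in~\cite{KJY,LFP} assume that the limit is strictly complementary or nondegenerate. Our examples show that, even for~\eqref{eq.pair} and an interior starting point, this assumption does not follow from the existence of a strictly complementary solution. Ding and Yang~\cite{DY} give a sufficient condition for a maximally complementary limit for a different algorithm, a log-determinant variant of the primal-dual hybrid gradient method. As for techniques, the proof of Lemma~\ref{lem.error} follows the usual second-order argument for calmness of optimality conditions (see, e.g.,~\cite{DSZ}), Lemma~\ref{lem.trap} is an invariant cone argument of the kind common in dynamical systems, and Kang and Yang~\cite{KY} use nearby instances to exhibit slow regions of first-order methods. To our knowledge, the rank bounds and the classification are new.

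Section~\ref{sec.prelim} recalls the facts that we need and gives a small example in closed form. Section~\ref{sec.error} proves the two lemmas just mentioned. Section~\ref{sec.sdp} contains the semidefinite constructions and Section~\ref{sec.sym} the classification. Section~\ref{sec.final} lists some open questions.

\section{Preliminaries.}\label{sec.prelim}
Let $\E$ be a Euclidean space and $K\subseteq\E$ a self-dual closed convex cone. For a closed convex set $S$, let $\Pi_S$ be the projection onto $S$ and $R_S:=2\Pi_S-I$ the reflection in $S$. Put $z^+:=\Pi_K(z)$, $z^-:=\Pi_K(-z)$, and $|z|:=z^++z^-$. By the Moreau decomposition, $z=z^+-z^-$ and $\ip{z^+}{z^-}=0$. Thus $|z|=R_K(z)$, and $z\mapsto|z|$ is non-expansive and preserves norms. The Douglas-Rachford algorithm for~\eqref{eq.pair} is
\begin{equation}\label{eq.DR}
w_{k+1}=F_L(w_k),\qquad F_L(w):=\tfrac12\left(w+|R_Lw|\right).
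\end{equation}
The operator $F_L$ is positively homogeneous and equals $F_{L^\perp}$. For $x=\Pi_Lw$, $u=\Pi_{L^\perp}w$, and $z=x-u$ we have
\begin{equation}\label{eq.forms}
F_L(w)=x+z^-=u+z^+.
\end{equation}
For any two subspaces $L$ and $L'$,
\begin{equation}\label{eq.perturb}
\|F_L(w)-F_{L'}(w)\|\le\|(\Pi_L-\Pi_{L'})w\|.
\end{equation}

The next proposition collects the results of~\cite{PVZ} that we use. Part (i) comes from Lemma~1, Theorem~1, and Proposition~4 there. Part (ii) is Proposition~5 and its proof, and is also immediate from~\eqref{eq.forms}. Part (iii) combines Proposition~3 with Theorems~1 and~4. Part (iv) is a weak form of Theorem~5(i).

\begin{proposition}[\cite{PVZ}]\label{prop.facts}
Let $w_k$ be generated by~\eqref{eq.DR}.
\begin{enumerate}[label=(\roman*)]
\item The operator $F_L$ is firmly non-expansive, and its set of fixed points is $\barW=(L\cap K)+(L^\perp\cap K)$. In particular,
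\begin{equation}\label{eq.fejer}
\|F_L(w)-\hat w\|^2\le\|w-\hat w\|^2-\|w-F_L(w)\|^2\quad\text{for all } w\in\E,\ \hat w\in\barW.
\end{equation}
The iterates converge to a point $\bar w=\bar x+\bar u$ with $\bar x\in L\cap K$ and $\bar u\in L^\perp\cap K$.
\item For each $\hat w\in\barW$ the sequence $\ip{\hat w}{w_k}$ is nondecreasing. Hence $\bar x\ne0$ if $w_0\in\inter K$ and $L\cap K\ne\{0\}$.
\item If $L\cap\inter K\ne\emptyset$, then $\barW=L\cap K$ and there is $\rho<1$ such that $\dist(w_{k+1},\barW)\le\rho\dist(w_k,\barW)$ for all $k$.
\item Let $K=\R^n_+$ and $w_0>0$. Let $\supp(L)$ be the set of indices at which some point of $L\cap\R^n_+$ is positive. For all large $k$, the vector $R_Lw_k$ is nonnegative on $\supp(L)$ and nonpositive elsewhere.
\end{enumerate}
\end{proposition}

We call the limit {\em maximal} if $\bar x\in\relint(L\cap K)$ and $\bar u\in\relint(L^\perp\cap K)$. For $\R^n_+$ this means that both solutions have maximum support. For $\Sym^n_+$ it means that both have maximum rank.

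The space $\Sym^n$ of symmetric matrices carries the trace inner product, and matrix norms are Frobenius norms. We use the orthonormal basis $E_{ii}:=e_ie_i\transp$ and $E_{ij}:=(e_ie_j\transp+e_je_i\transp)/\sqrt2$ for $i<j$. In $\Sym^n$ we have $z^+z^-=0$, and $|z|$ is the matrix absolute value.

The following example shows that one $2\times2$ block can already make the sign test in Proposition~\ref{prop.facts}(iv) wrong at every iteration.

\begin{example}\label{ex.small}
Let $K=\R^3_+\times\Sym^2_+$, let $h$ be the unit vector $(-1,4,8)/9$, and let
\[
L:=\{(v,X):X_{22}=0,\ \ip{E_{12}}{X}=\ip hv\}.
\]
Then $R_L(v,aI)=(\Pi_{h^\perp}v,\ a(E_{11}-E_{22})+\ip hvE_{12})$. The matrix in this expression has trace zero, so its absolute value is a multiple of $I$. Hence the iterates from $w_0=((1,1,1),I)$ have the form $w_k=(v_k,a_kI)$, where
\[
v_{k+1}=\tfrac12(v_k+|y_k|),\qquad y_k:=\Pi_{h^\perp}v_k.
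\]
It follows that $y_{k+1}=\Pi_{h^\perp}(y_k^+)$, which is the method of alternating projections. By induction,
\[
y_k=\tfrac5{17}(4,1,0)-\tfrac7{1377}\left(\tfrac{64}{81}\right)^k(8,-32,17).
\]
Thus the third entry of $R_Lw_k$ is negative for all $k$, and the third entry of $\bar w$ is zero. However, $((12,1,1),0)\in L\cap K$.
\end{example}

\section{An error bound without strict complementarity.}\label{sec.error}
For $n\ge2$, call a subspace $L\subseteq\Sym^n$ {\em admissible} if
\begin{enumerate}[label=(\alph*)]
\item $x_{nn}=0$ for all $x\in L$,
\item $L$ contains a positive semidefinite matrix of rank $n-1$,
\item the mapping $x\mapsto(x_{1n},\dots,x_{n-1,n})$ takes $L$ onto $\R^{n-1}$.
\end{enumerate}
For instance, $\{x\in\Sym^n:x_{nn}=0\}$ is admissible. Condition (a) implies that every matrix in $L\cap\Sym^n_+$ has zero last column. Conditions (a) and (b) imply that $L^\perp\cap\Sym^n_+=\R_+E_{nn}$, so~\eqref{eq.pair} has a strictly complementary pair of solutions.

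Let $\alpha$ be $\{1\}$ or $\{1,2\}$, and suppose that $\beta:=\{1,\dots,n-1\}\setminus\alpha$ is nonempty. For $x\in\Sym^n$, let $x'$ be the principal submatrix indexed by $\beta\cup\{n\}$. Let $M$ be an admissible subspace of the symmetric matrices indexed by $\beta\cup\{n\}$. When convenient, we pad its elements with zeros and regard them as elements of $\Sym^n$. Define
\begin{equation}\label{eq.N}
\begin{aligned}
s&:=|\beta|^{-1/2}\textstyle\sum_{j\in\beta}E_{jj},\\
\mathcal A&:=\{x\in\Sym^n:x_{\alpha\alpha}\text{ is diagonal},\ x_{\alpha\beta}=0,\ x'\in M\},\\
N&:=\{x\in\mathcal A:\ip{s-E_{1n}}{x}=0\},\\
V&:=\spn\{E_{ii}:i\in\alpha\cup\{n\}\}.
\end{aligned}
\end{equation}
Note that $E_{ii}\in N$ for $i\in\alpha$ and that $E_{nn}\in N^\perp$. For $B\ge1$ let
\[
\Omega(B):=\{w\in\Sym^n:\|w\|\le B,\ w_{ii}\ge1/B\text{ for } i\in\alpha\cup\{n\}\}.
\]

\begin{lemma}\label{lem.error}
All fixed points of $F_N$ lie in $V$. For every $B\ge1$ there is $\rho\in(0,1)$ such that
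\[
\|F_N(w)-\Pi_Vw\|\le\rho\dist(w,V)\quad\text{for all } w\in\Omega(B).
\]
\end{lemma}
\begin{proof}
We begin with two observations.
\begin{enumerate}[label=(\Alph*)]
\item If $x\in N$, $x_{\beta\beta}\succeq0$, and the last column of $x$ is zero, then $x\in V$. Indeed, $\ip sx=0$ forces $x_{\beta\beta}=0$.
\item If $u\in N^\perp$, $u_{\beta\beta}\succeq0$, and the rows of $u$ indexed by $\alpha$ are zero, then $u\in V$. Indeed, $y+\ip syE_{1n}\in N$ for all $y\in M$, so $u'\perp M$. Condition (b) for $M$ gives $u_{\beta\beta}=0$, and then (a) and (c) give $u_{\beta n}=0$.
\end{enumerate}
A positive semidefinite matrix vanishes on every row in which its diagonal entry is zero. Hence (A) and (B) apply to $N\cap\Sym^n_+$ and $N^\perp\cap\Sym^n_+$ respectively, and the first statement follows.

For $w\in\Omega(B)$ the matrix $\Pi_Vw$ is a fixed point of $F_N$. By~\eqref{eq.fejer}, it suffices to prove the error bound $\dist(w,V)\le H\|w-F_N(w)\|$ on $\Omega(B)$ for some finite $H$. If there is no such $H$, then there are points $w^j\in\Omega(B)$ with $D_j:=\dist(w^j,V)>0$ and $\|w^j-F_N(w^j)\|=o(D_j)$. Passing to a subsequence, we may assume that $w^j$ converges. The $D_j$ are bounded, so the limit is a fixed point, and therefore $D_j\to0$. Write
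\[
\Pi_Nw^j=X_j+D_j\dot x^j,\qquad \Pi_{N^\perp}w^j=U_j+D_j\dot u^j,
\]
where $X_j:=\sum_{i\in\alpha}w^j_{ii}E_{ii}$ and $U_j:=w^j_{nn}E_{nn}$. Along a further subsequence, $(X_j,U_j,\dot x^j,\dot u^j)\to(X,U,\dot x,\dot u)$ with $X_{\alpha\alpha}\succ0$, $U_{nn}>0$, and
\begin{equation}\label{eq.unit}
\dot x\in N\cap V^\perp,\qquad \dot u\in N^\perp\cap V^\perp,\qquad \|\dot x\|^2+\|\dot u\|^2=1.
\end{equation}
By~\eqref{eq.forms}, we have $(R_Nw^j)^+=X_j+D_jY_j$ and $(R_Nw^j)^-=U_j+D_jZ_j$ with $Y_j\to\dot x$ and $Z_j\to\dot u$. These two matrices are positive semidefinite, so $\dot x_{\beta\beta}\succeq0$ and $\dot u_{\beta\beta}\succeq0$. Their product is zero, so
\[
X_jZ_j+Y_jU_j+D_jY_jZ_j=0.
\]
The first two terms have zero $\beta\beta$ block. Taking limits, we obtain
\[
X\dot u+\dot xU=0\qquad\text{and}\qquad(\dot x\dot u)_{\beta\beta}=0.
\]
The first equation yields
\[
\dot u_{\alpha\alpha}=0,\qquad\dot u_{\alpha\beta}=0,\qquad\dot x_{\beta n}=0,\qquad\dot u_{\alpha n}=-U_{nn}X_{\alpha\alpha}^{-1}\dot x_{\alpha n}.
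\]
The second one then reduces to $\dot x_{\beta\beta}\dot u_{\beta\beta}=0$. Since also $\dot x_{nn}=0$,
\[
0=\ip{\dot x}{\dot u}=2\,\dot x_{\alpha n}\transp\dot u_{\alpha n}=-2U_{nn}\,\dot x_{\alpha n}\transp X_{\alpha\alpha}^{-1}\dot x_{\alpha n}.
\]
Thus $\dot x_{\alpha n}=\dot u_{\alpha n}=0$. Now (A) and (B) give $\dot x,\dot u\in V$, which contradicts~\eqref{eq.unit}.
\end{proof}

The next lemma shows that a contraction of this type preserves a sign, even after a small perturbation. Let $P\subseteq\E$ be a subspace, $p\in P$ a unit vector, and $\rho\in(0,1)$. Put
\begin{equation}\label{eq.trap}
\xi(w):=\ip pw,\quad D(w):=\dist(w,P),\quad\delta:=\frac{1-\rho}3,\quad\mathcal T:=\{w:D(w)<-\delta\,\xi(w)\}.
\end{equation}
The set $\mathcal T$ is open, and $\xi<0$ on $\mathcal T$.

\begin{lemma}\label{lem.trap}
If $w\in\mathcal T$ and
\begin{equation}\label{eq.step}
\|w_+-\Pi_Pw\|\le\rho D(w)+\delta^2\left(|\xi(w)|+D(w)\right),
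\end{equation}
then $w_+\in\mathcal T$.
\end{lemma}
\begin{proof}
Let $t:=-\xi(w)>0$. Since $D(w)<\delta t<t$, the right-hand side of~\eqref{eq.step} is less than $(\rho+2\delta)\delta t=(1-\delta)\delta t$. The point $\Pi_Pw$ lies in $P$ and satisfies $\xi(\Pi_Pw)=-t$. Hence $D(w_+)<(1-\delta)\delta t$ and $-\xi(w_+)>(1-\delta)t$.
\end{proof}

\section{The semidefinite cone.}\label{sec.sdp}
Throughout this section $K=\Sym^n_+$. In both constructions, every solution $x$ satisfies $\xi(x)\ge0$, and the solutions with $\xi(x)=0$ form a single ray. It therefore suffices to steer the iterates into $\mathcal T$ and keep them there.

\subsection{Rank one from the identity.}
\begin{theorem}\label{thm.one}
Let $n\ge3$. There is a subspace $L\subseteq\Sym^n$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The cone $L\cap\Sym^n_+$ contains a matrix of rank $n-1$, and $L^\perp\cap\Sym^n_+=\R_+E_{nn}$.
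\item For every $w_0$ in some neighborhood of $I$, the solution $\bar x$ selected by~\eqref{eq.DR} has rank one.
\end{enumerate}
\end{theorem}
\begin{proof}
In~\eqref{eq.N} take $\alpha=\{1\}$ and $M=\spn\{s,E_{2n},\dots,E_{n-1,n}\}$. Then
\[
N=\spn\{E_{11},\,s+E_{1n},\,E_{2n},\dots,E_{n-1,n}\},\qquad V=\spn\{E_{11},E_{nn}\}.
\]
Let $p:=E_{12}$, $P:=V+\R p$, and $d:=(s-E_{1n})/\sqrt2$. For $\eta\ge0$ define
\[
L_\eta:=\spn\left(\{E_{11},\ p+\eta^2s,\ s+E_{1n},\ E_{2n}-\eta d\}\cup\{E_{jn}:3\le j\le n-1\}\right).
\]
We show that $L=L_\eta$ works for all sufficiently small $\eta>0$. All implicit constants below depend only on $n$.

We have $E_{nn}\in L_\eta^\perp$, so each $x\in L_\eta\cap\Sym^n_+$ has zero last column. Hence
\begin{equation}\label{eq.sol.one}
x=\lambda E_{11}+\xi(x)\,(p+\eta^2s)\qquad\text{with }\lambda\ge0\text{ and }\xi(x)\ge0.
\end{equation}
For $\eta>0$ and small $t>0$, the matrix $E_{11}+t(p+\eta^2s)$ is positive semidefinite of rank $n-1$. This proves (i).

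Observe that $L_0=N+\R p$, that $p\perp N$, and that $d$ is a unit vector orthogonal to $L_0$. Consequently,
\begin{equation}\label{eq.proj}
\Pi_{L_\eta}w=\Pi_{L_0}w-\eta\ip dwE_{2n}-\eta\ip{E_{2n}}wd+O(\eta^2\|w\|).
\end{equation}
We prove (ii) in three steps.

\medskip\noindent{\em Step 1: the iterates for $\eta=0$.}
Let $a_0:=1$, $b_k:=2^{-k}\sqrt{(n-2)/2}$, $r_k:=(a_k^2+b_k^2)^{1/2}$, and $a_{k+1}:=(a_k+r_k)/2$. Put
\[
w_k^0:=a_k(E_{11}+E_{nn})+\sqrt2\,b_ks.
\]
Then $w_0^0=I$. Since $R_{L_0}s=E_{1n}$, the matrix $z_k:=R_{L_0}w_k^0$ vanishes outside the principal block indexed by $\{1,n\}$. This block is
\[
\begin{bmatrix}a_k&b_k\\b_k&-a_k\end{bmatrix}=r_k\Sigma_k,\qquad
\Sigma_k:=\begin{bmatrix}\cos\phi_k&\sin\phi_k\\\sin\phi_k&-\cos\phi_k\end{bmatrix},\qquad\phi_k:=\arctan\frac{b_k}{a_k}.
\]
Thus $|z_k|=r_k(E_{11}+E_{nn})$ and $F_{L_0}(w_k^0)=w_{k+1}^0$. From $\tan\phi_{k+1}=b_k/(a_k+r_k)$ we get $\phi_{k+1}=\phi_k/2$. Since $0\le a_{k+1}-a_k\le b_k/2$, the sequence $a_k$ increases to some $a\ge1$, and
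\[
w_k^0=w^*+O(2^{-k}),\qquad w^*:=a(E_{11}+E_{nn}).
\]

\medskip\noindent{\em Step 2: an invariant set near $w^*$.}
Take $\rho$ from Lemma~\ref{lem.error} with $B=2a+1$, and define $\delta$ and $\mathcal T$ by~\eqref{eq.trap}. Let $\mathcal U$ be the open ball of radius $\epsilon\le1/2$ centered at $w^*$. Since $w^*$ is a fixed point of $F_{L_\eta}$, this operator maps $\mathcal U$ into itself.

Let $w\in\mathcal U$, and abbreviate $\xi:=\xi(w)$ and $D:=D(w)$, so that $|\xi|\le\epsilon$. The matrix $y:=w-\xi p$ lies in $\Omega(B)$ and satisfies $\dist(y,V)=D$. For $z:=R_Ny$ we have $R_{L_0}w=z+\xi p$. The matrices $z$ and $|z|$ are within distance $D$ of $w_{11}E_{11}-w_{nn}E_{nn}$ and $w_{11}E_{11}+w_{nn}E_{nn}$ respectively. Write $[G,z]:=Gz-zG$, and take
\[
G:=\frac{\xi}{\sqrt2\,w_{11}}\left(e_2e_1\transp-e_1e_2\transp\right).
\]
Then $[G,w_{11}E_{11}\pm w_{nn}E_{nn}]=\xi p$. Hence both $[G,z]$ and $[G,|z|]$ equal $\xi p+O(|\xi|D)$, and Lemma~\ref{lem.rot} below gives
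\[
|z+\xi p|=|z|+\xi p+O\big(|\xi|(|\xi|+D)\big).
\]
It follows that $F_{L_0}(w)=F_N(y)+\xi p+O(\epsilon(|\xi|+D))$. The mapping $\Pi_{L_\eta}-\Pi_{L_0}$ vanishes on $V$ and has norm $O(\eta)$. So~\eqref{eq.perturb} yields $F_{L_\eta}(w)=F_{L_0}(w)+O(\eta(|\xi|+D))$. Since $\Pi_Pw=\Pi_Vy+\xi p$, Lemma~\ref{lem.error} implies that
\[
\|F_{L_\eta}(w)-\Pi_Pw\|\le\rho D+C(\epsilon+\eta)(|\xi|+D)
\]
for a constant $C$ that depends only on $n$. Fix $\epsilon$ so that $C\epsilon\le\delta^2/2$. By Lemma~\ref{lem.trap}, the open set $\mathcal T\cap\mathcal U$ is invariant under $F_{L_\eta}$ whenever $\eta\le\epsilon$.

\medskip\noindent{\em Step 3: the iterates enter the invariant set.}
For $g\in\R^2$ let $J(g):=g^{(1)}E_{12}+g^{(2)}E_{2n}\in L_0$. Define vectors in $\R^2$ by
\[
g_0:=0,\qquad h_k:=g_k-2b_k(0,1)\transp,\qquad g_{k+1}:=\tfrac12(g_k+\Sigma_kh_k).
\]
Let $f_k:=(\cos(\phi_k/2),\sin(\phi_k/2))\transp$ and $\gamma_k:=-\ip{f_k}{g_k}$. Since $\frac12(I+\Sigma_k)=f_kf_k\transp$,
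\[
g_{k+1}=-\gamma_kf_k-b_k(\sin\phi_k,-\cos\phi_k)\transp,\qquad
\gamma_{k+1}=\gamma_k\cos(\phi_k/4)+b_k\sin(3\phi_k/4).
\]
The terms $b_k\sin(3\phi_k/4)$ are positive and summable, and $\prod_k\cos(\phi_k/4)>0$. Therefore $\gamma_k\to\gamma$ for some $\gamma>0$, and $J(g_k)\to-\gamma p$.

Put $\tilde w_k:=w_k^0+\eta J(g_k)$. Since $\ip d{w_k^0}=b_k$ and $\ip{E_{2n}}{w_k^0}=0$, equation~\eqref{eq.proj} gives
\[
R_{L_\eta}\tilde w_k=z_k+\eta J(h_k)+O(\eta^2).
\]
Let $v\in\R^n$ have the two entries of $\Sigma_kh_k/r_k$ in positions $1$ and $n$, and zeros elsewhere. For $G:=\eta(e_2v\transp-ve_2\transp)/\sqrt2$ we have $[G,z_k]=\eta J(h_k)$ and $[G,|z_k|]=\eta J(\Sigma_kh_k)$. By Lemma~\ref{lem.rot},
\[
F_{L_\eta}(\tilde w_k)=\tfrac12\big(\tilde w_k+|z_k|+\eta J(\Sigma_kh_k)\big)+O(\eta^2)=\tilde w_{k+1}+O(\eta^2).
\]
These estimates are uniform in $k$ because $w_k^0,g_k,h_k$ are bounded and $r_k\ge1$. As $F_{L_\eta}$ is non-expansive, its iterates from $w_0=I$ satisfy $w_k=\tilde w_k+O(k\eta^2)$. For $k=\lceil2\log_2(1/\eta)\rceil$ we obtain
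\[
w_k=w^*-\eta\gamma p+o(\eta)\qquad\text{as }\eta\downarrow0.
\]
Hence $w_k\in\mathcal T\cap\mathcal U$ when $\eta$ is small.

\medskip
Fix such an $\eta\le\epsilon$ and the corresponding $k$. By continuity, $w_k\in\mathcal T\cap\mathcal U$ for all $w_0$ in a neighborhood of $I$, which we take inside $\inter\Sym^n_+$. Step 2 then gives $\xi(\bar w)\le0$. Since $\bar u\in\R_+E_{nn}$, we have $\xi(\bar x)=\xi(\bar w)$, and~\eqref{eq.sol.one} yields $\bar x=\lambda E_{11}$. Finally, $\lambda>0$ by Proposition~\ref{prop.facts}(ii).
\end{proof}

\begin{lemma}\label{lem.rot}
Let $z,h,\tilde h\in\Sym^n$ and let $G$ be skew-symmetric. Then
\[
\big\||z+h|-|z|-\tilde h\big\|\le\|h-[G,z]\|+\big\|\tilde h-[G,|z|]\big\|+4\|G\|^2\|z\|.
\]
\end{lemma}
\begin{proof}
The matrices $e^{tG}$ are orthogonal, so the second derivative of $t\mapsto e^{tG}ze^{-tG}$ has norm at most $4\|G\|^2\|z\|$. Hence $\|e^Gze^{-G}-z-[G,z]\|\le2\|G\|^2\|z\|$, and the same bound holds with $|z|$ in place of $z$. The result follows because $|e^Gze^{-G}|=e^G|z|e^{-G}$ and the absolute value is non-expansive.
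\end{proof}

\subsection{Other starting points and facial reduction.}
We recall facial reduction~\cite{BW,DW} for the problem of finding $u\in L^\perp\cap\Sym^n_+$. If $x\in L\cap\Sym^n_+$ is nonzero, then the range of every solution $u$ lies in $\ker x$. A {\em reduction step} replaces $L$ by $\{Q\transp yQ:y\in L\}$, where the columns of $Q$ form an orthonormal basis of $\ker x$. The process stops when the current subspace contains no nonzero positive semidefinite matrix, that is, when the reduced problem is strictly feasible. For an admissible $L$, one step suffices if $x$ has maximum rank, and no choice of the matrices $x$ takes more than $n-1$ steps. By Proposition~\ref{prop.facts}(ii), the Douglas-Rachford algorithm can supply the matrix $x$ at each step.

\begin{theorem}\label{thm.two}
Let $n\ge4$ and $\kappa\ge1$. There is an admissible subspace $L\subseteq\Sym^n$ with the following properties.
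\begin{enumerate}[label=(\roman*)]
\item For every $w_0\succ0$ with $\lambda_{\max}(w_0)\le\kappa\lambda_{\min}(w_0)$, the solution $\bar x$ selected by~\eqref{eq.DR} has rank two.
\item Suppose that each reduction step uses the solution $\bar x$ selected by~\eqref{eq.DR} for the current subspace, from any positive definite starting point of condition number at most $\kappa$. Then facial reduction takes at least $\lfloor n/2\rfloor$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
In~\eqref{eq.N} take $\alpha=\{1,2\}$ and, for now, an arbitrary admissible $M$. By homogeneity we may assume that $w_0$ lies in the compact set $\mathcal C:=\{w:I\preceq w\preceq\kappa I\}$. Put $B:=\kappa\sqrt n$, $\mu:=1/(2B)$, $\nu:=\sqrt{1+\mu^2}$, and
\[
q:=\frac{E_{11}+\mu E_{22}}\nu,\qquad p:=\frac{\mu E_{11}-E_{22}}\nu,\qquad P:=V=\spn\{p,q,E_{nn}\}.
\]
Take $\rho$ from Lemma~\ref{lem.error} for the set $\Omega(4B)$, and use the notation~\eqref{eq.trap}. For $\theta>0$ define
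\begin{equation}\label{eq.Ltheta}
L_\theta:=\{x\in\mathcal A:\ip{s-E_{1n}}x=\theta\,\xi(x)\}.
\end{equation}
Since $E_{1n}\in\mathcal A$, the equation that defines $N$ is nontrivial on $\mathcal A$. Hence $\Pi_{L_\theta}\to\Pi_N$ as $\theta\downarrow0$.

Choose a positive semidefinite $\hat y\in M$ of rank $|\beta|$ with $\ip s{\hat y}=1$. The matrices
\[
x(t):=q+t(p+\theta\hat y),\qquad0\le t\le\mu,
\]
belong to $L_\theta\cap\Sym^n_+$, and have rank $n-1$ for $0<t<\mu$. Any element of $\mathcal A$ can be moved into $L_\theta$ by adding a multiple of $p$, which changes neither its last column nor its submatrix $x'$. Therefore $L_\theta$ is admissible and
\begin{equation}\label{eq.compress}
\{x':x\in L_\theta\}=M.
\end{equation}
Each $x\in L_\theta\cap\Sym^n_+$ has zero last column, so $\theta\,\xi(x)=\ip sx\ge0$. Equality forces $x_{\beta\beta}=0$. Thus
\begin{equation}\label{eq.sol.two}
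x\in L_\theta\cap\Sym^n_+\ \text{ and }\ \xi(x)\le0\quad\Longrightarrow\quad x\in\R_+q.
\end{equation}

(i) First consider the iterates of $F_N$ from $w_0\in\mathcal C$. By~\eqref{eq.fejer} with $\hat w=0$, their norms are at most $B$. By Proposition~\ref{prop.facts}(ii), their diagonal entries in positions $1,2,n$ are at least $1$. Hence they lie in $\Omega(4B)$ and satisfy $\xi\le(\mu B-1)/\nu\le-1/4$. By Lemma~\ref{lem.error}, the $k$-th iterate satisfies $D\le\rho^kB$. Fix $k_0$ with $\rho^{k_0}B<\delta/4$. Then $F_N^{k_0}(\mathcal C)$ is a compact subset of the open set $\mathcal T$. By~\eqref{eq.perturb}, $F_{L_\theta}^{k_0}\to F_N^{k_0}$ uniformly on $\mathcal C$. We can therefore fix $\theta>0$ such that
\[
F_{L_\theta}^{k_0}(\mathcal C)\subseteq\mathcal T,\qquad\|\Pi_{L_\theta}-\Pi_N\|_{\rm op}\le\delta^2,\qquad\theta\|\hat y\|\le1.
\]

Now let $w_k$ be the iterates of $F_{L_\theta}$ from $w_0\in\mathcal C$. We show by induction that $w_k\in\mathcal T$ for all $k\ge k_0$. Suppose that $w:=w_k\in\mathcal T$. As before, $\|w\|\le B$ and $w_{nn}\ge1$. Proposition~\ref{prop.facts}(ii), applied to $x(\mu)=\nu E_{11}+\mu\theta\hat y$, gives
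\[
\nu w_{11}+\mu\theta\ip{\hat y}w\ge\ip{x(\mu)}{w_0}\ge\nu.
\]
Hence $w_{11}\ge1/2$. Since $\xi(w)<0$, we also have $w_{22}>\mu w_{11}\ge1/(4B)$. So $w\in\Omega(4B)$. The mapping $\Pi_{L_\theta}-\Pi_N$ vanishes on $\spn\{q,E_{nn}\}$, and the distance from $w$ to this subspace is at most $|\xi(w)|+D(w)$. Thus~\eqref{eq.perturb} and Lemma~\ref{lem.error} imply~\eqref{eq.step} for $w_+=w_{k+1}$, and Lemma~\ref{lem.trap} gives $w_{k+1}\in\mathcal T$.

It follows that $\xi(\bar x)=\xi(\bar w)\le0$. By~\eqref{eq.sol.two} and Proposition~\ref{prop.facts}(ii), $\bar x$ is a positive multiple of $q$, which has rank two.

(ii) We construct, by induction on $n\ge2$, admissible subspaces for which (ii) holds. For $n=2,3$ any admissible subspace needs at least one step. For $n\ge4$, let $M$ be the subspace constructed for $n-2$, and take $L=L_\theta$ as above. In the first step $\ker\bar x=\spn\{e_3,\dots,e_n\}$. By~\eqref{eq.compress}, this step replaces $L$ by $M$, up to an orthogonal change of basis. Such a change commutes with the algorithm and preserves condition numbers. Hence at least $1+\lfloor(n-2)/2\rfloor$ steps are taken.
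\end{proof}

Theorem~\ref{thm.two} also covers random initialization. Given a probability distribution on the positive definite matrices of order $n\ge4$ and $\epsilon>0$, choose $\kappa$ so that the condition number exceeds $\kappa$ with probability at most $\epsilon$. On the resulting instance, $\bar x$ has rank two with probability at least $1-\epsilon$.

\section{Symmetric cones.}\label{sec.sym}
We use the following standard facts~\cite[Chs.~III--V]{FK}. A symmetric cone $K\subseteq\E$ is the cone of squares of a Euclidean Jordan algebra on $\E$. We fix such an algebra and denote its identity by $e$. The algebra is an orthogonal sum of simple ideals, and on each of them the inner product is a positive multiple of the trace form. The cone of a simple ideal of rank one is $\R_+$. The cone of a simple ideal of rank two is a second-order cone
\[
\Lor^d:=\{(t,y)\in\R\times\R^{d-1}:t\ge\|y\|\},\qquad d\ge3.
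\]
A simple ideal of rank $r$ contains a subalgebra isomorphic to $\Sym^r$. The element $|z|$ is obtained by taking absolute values in the spectral decomposition of $z$.

\begin{theorem}\label{thm.class}
For a symmetric cone $K\subseteq\E$ the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The limit of~\eqref{eq.DR} is maximal for every subspace $L$ and every $w_0\in\inter K$.
\item The limit of~\eqref{eq.DR} is maximal for every subspace $L$ when $w_0=e$.
\item The cone $K$ is isometric to $\R^n_+$, to $\Lor^d$, or to $\Lor^d\times\R_+$ for some $n$ or $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
It is clear that (i) implies (ii).

\medskip\noindent{\em (ii) implies (iii).}
Suppose that (iii) fails. Then either some simple ideal has rank at least three, or some simple ideal has rank two and the remaining ones have total rank at least two. Accordingly, $\E$ has a subalgebra $\mathcal B$ isomorphic to $\Sym^3$ or to $\Sym^2\times\R^2$. Let $e_{\mathcal B}$ be its identity. By rescaling each simple ideal of $\mathcal B$ we obtain an isometry that takes $K\cap\mathcal B$ to $\Sym^3_+$ or to $\Sym^2_+\times\R^2_+$.

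We claim that there is a subspace $L\subseteq\mathcal B$ for which the algorithm in $\mathcal B$, started at $e_{\mathcal B}$, selects $\bar x\notin\relint(L\cap K)$. In the first case the isometry takes $e_{\mathcal B}$ to a multiple of $I$, and Theorem~\ref{thm.one} applies. In the second case identify $\mathcal B$ with
\[
\spn\{E_{11},E_{14},E_{44},E_{22},E_{33}\}\subseteq\Sym^4,
\]
and apply Theorem~\ref{thm.two} with $n=4$ and with $\kappa$ the condition number of the image of $e_{\mathcal B}$. Here $M=\spn\{E_{33},E_{34}\}$, so by~\eqref{eq.Ltheta}
\[
L_\theta=(L_\theta\cap\mathcal B)+\spn\{E_{24},E_{34}\}.
\]
The second summand is orthogonal to $\mathcal B$. Hence $L:=L_\theta\cap\mathcal B$ generates the same iterates from $e_{\mathcal B}$ as $L_\theta$ does. It also has the same positive semidefinite elements, because these have zero last column. This proves the claim.

Now regard $L$ as a subspace of $\E$. The element $f:=e-e_{\mathcal B}$ is an idempotent, possibly zero, that is orthogonal to $\mathcal B$ and has zero product with every element of $\mathcal B$. For $b\in\mathcal B$ we thus have $|R_L(b+f)|=|R_Lb-f|=|R_Lb|+f$. Therefore the iterates in $\E$ from $e$ are the iterates in $\mathcal B$ from $e_{\mathcal B}$, shifted by $f\in L^\perp$. They select the same $\bar x$, so (ii) fails.

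\medskip\noindent{\em (iii) implies (i).}
Since $F_L=F_{L^\perp}$, it suffices to show that $\bar x\in\relint(L\cap K)$. If $L\cap K$ has dimension at most one, this follows from Proposition~\ref{prop.facts}(ii). Assume from now on that its dimension is at least two. By~\eqref{eq.DR} we have $w_{k+1}-w_k/2\in K$, and so
\begin{equation}\label{eq.inside}
w_k\in2^{-k}w_0+K\qquad\text{for all }k.
\end{equation}

{\em Case $K=\R^n_+$.} By Proposition~\ref{prop.facts}(iv), there is a diagonal sign matrix $\Gamma$ such that $w_{k+1}=\frac12(I+\Gamma R_L)w_k$ for large $k$. Since $\Gamma R_L$ is orthogonal, the matrix $\frac12(I+\Gamma R_L)$ is normal and has no real eigenvalue other than $0$ or $1$. Hence for some $k_1$ and all $k\ge k_1$, each entry of $w_k-\bar w$ is a fixed linear combination of $k$-th powers of non-real numbers. Suppose that $\bar w^{(i)}=0$. Then the series $\sum_{k\ge k_1}w_k^{(i)}t^k$ represents a rational function with no real pole. By~\eqref{eq.inside}, its coefficients are positive and its radius of convergence is at most $2$. This contradicts Pringsheim's Theorem~\cite[Thm.~IV.6]{FS}, which states that a power series with nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $t=R$. Thus $\bar w>0$. Since $\bar u$ vanishes on $\supp(L)$, the support of $\bar x$ is $\supp(L)$.

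{\em Case $K=\Lor^d$.} The proper faces of $K$ have dimension at most one, so $L\cap\inter K\ne\emptyset$. The limit $\bar w=\bar x$ is nonzero. Hence the tangent cone of $K$ at $\bar w$ is a half-space or the whole space, and Lemma~\ref{lem.slater} below gives $\bar x\in L\cap\inter K$.

{\em Case $K=\Lor^d\times\R_+$.} Let $c:=(0,1)$. If $c\in L$ or $c\in L^\perp$, then the problems and the iteration split into the two factors, and the previous cases apply. Assume otherwise, and consider the smallest face of $K$ that contains $L\cap K$. This face is not the product of a ray of $\Lor^d$ with $\R_+$, because $L$ would then contain its two-dimensional span, and hence $c$. Nor is it $\Lor^d\times\{0\}$. Indeed, $L$ would then miss $\inter K$, so separation would give a nonzero element of $L^\perp\cap K$. This element would be orthogonal to a point of $(\inter\Lor^d)\times\{0\}$, and hence a multiple of $c$. Therefore $L\cap\inter K\ne\emptyset$. The limit $\bar w=\bar x$ is a nonzero point of $L$, so its component in $\Lor^d$ is nonzero. The tangent cone of $K$ at $\bar w$ is thus polyhedral, and Lemma~\ref{lem.slater} applies again.
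\end{proof}

\begin{lemma}\label{lem.slater}
Let $K$ be self-dual, $L\cap\inter K\ne\emptyset$, and $w_0\in\inter K$. If the tangent cone $T$ of $K$ at the limit $\bar w$ is polyhedral, then $\bar w\in\inter K$.
\end{lemma}
\begin{proof}
Suppose that $\bar w$ lies on the boundary of $K$, and put $\Delta_k:=w_k-\bar w$. The inclusion~\eqref{eq.inside} holds for every self-dual cone, and implies that $2^k\|\Delta_k\|$ is bounded away from zero. Hence $4^k\|\Delta_k\|\to\infty$, and every tail of this sequence attains its minimum. So there are infinitely many $k$ such that $\|\Delta_{k+i}\|\ge4^{-i}\|\Delta_k\|$ for all $i\ge0$. On the other hand,~\eqref{eq.fejer} implies that $\|\Delta_j\|\le2\dist(w_j,\barW)$ for all $j$. With $\rho$ as in Proposition~\ref{prop.facts}(iii), these values of $k$ satisfy
\begin{equation}\label{eq.squeeze}
4^{-i}\le\|\Delta_{k+i}\|/\|\Delta_k\|\le2\rho^i\qquad\text{for all }i\ge0.
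\end{equation}
Pass to a subsequence of them along which $\Delta_k/\|\Delta_k\|$ converges to some $v_0$.

The directional derivative of $\Pi_K$ at $\bar w\in K$ is $\Pi_T$~\cite{Zar}. Since $R_L\bar w=\bar w$, the mappings $v\mapsto(F_L(\bar w+tv)-\bar w)/t$ converge as $t\downarrow0$ to
\[
F'(v):=\tfrac12\left(v+R_T(R_Lv)\right).
\]
They are non-expansive, so the convergence is uniform on compact sets. By induction on $i$, the ratios $\Delta_{k+i}/\|\Delta_k\|$ converge along the subsequence to the points $v_i$ defined by $v_{i+1}=F'(v_i)$. By~\eqref{eq.squeeze}, these points are nonzero and tend to zero.

However, $F'$ is the Douglas-Rachford operator for the subspace $L$ and the polyhedron $T$. Moreover, $\hat x-\bar w\in L\cap\inter T$ for every $\hat x\in L\cap\inter K$. Under these conditions every Douglas-Rachford sequence is eventually constant~\cite[Thm.~3.7]{BDNP}. This is a contradiction.
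\end{proof}

\section{Final Remarks.}\label{sec.final}
Among symmetric cones, the maximum support property discovered in~\cite{PVZ} extends to $\Lor^d$ and $\Lor^d\times\R_+$ and no further (Theorem~\ref{thm.class}). For the semidefinite cone, even on strictly complementary instances, the selected solution can have rank one near the identity start when rank $n-1$ is available (Theorem~\ref{thm.one}). For $n\ge4$ it can have rank two for all starting points of condition number at most a prescribed $\kappa$ (Theorem~\ref{thm.two}).

The instances in Theorems~\ref{thm.one} and~\ref{thm.two} depend on small parameters that we have not estimated, and their solutions of maximum rank have small positive eigenvalues. Example~\ref{ex.small} shows that failure also occurs with explicit data of moderate size. It would be interesting to bound the rank of $\bar x$ from below in terms of a condition measure of $L$. We also leave open whether the bound $\lfloor n/2\rfloor$ in Theorem~\ref{thm.two} can be raised to $n-1$, and which self-dual cones outside the symmetric class always yield maximal limits.

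\end{document}
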